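# Informational externalities, anonymous observation, and the speed of consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted games with purely informational externalities among finitely or countably many players, who share a prior and a utility function. At each stage every player sees the action of a neighbor drawn according to a stochastic matrix $p$, possibly without learning who was drawn. In every equilibrium, on every recurrent class of $p$, expected limit payoffs coincide and the expected regret from copying a neighbor vanishes. For the simple random walk on a connected graph of bounded degree, this holds in all games only if the walk is recurrent. The cumulative regret over $N\ge 1/(1-\delta)$ stages is at most $2\Delta\,\mathsf E[\min\{\tau/(1-\delta),N\}]$, where $\delta$ is the discount factor, $\Delta$ the value of full information, and $\tau$ the return time of the chain. When the graph of $p$ is finitely colorable, this bound is optimal up to a universal constant. A version for limit observations contains the consensus theorem of Rosenberg, Solan and Vieille (2009). Finally, an example with action-dependent signals shows that agreement between non-neighbors can fail on an open set of utility functions, which answers a question of these authors.

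*JEL classification:* C72; C73; D83

## 1. Introduction

People who face the same decision learn from one another's choices. Whether this leads them to agree, and how soon, has been studied in several lines of work.

In the literature on *getting to agreement*, which starts with Geanakoplos and Polemarchakis (1982), players exchange beliefs until these coincide. In the literature on *social networks*, they see only the actions of their neighbors (Gale and Kariv, 2003; Mueller-Frank, 2013). In models of *word of mouth*, they see a random sample of other people's choices (Banerjee and Fudenberg, 2004).

Rosenberg, Solan and Vieille (2009), henceforth RSV, proved a consensus theorem for forward-looking players with arbitrary signals. If the observation graph is strongly connected, then all players have the same expected limit payoff, and the limit actions that a player observes are optimal in her own eyes. Their theorem requires a player to attribute what she sees to a particular neighbor, and it gives no rate. They also left open whether, in generic games, agreement extends to non-neighbors.

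We take up these three points. We keep the model of RSV, with a finite or countable population. Player $i$ sees the action of player $j$ with probability $p(i,j)$, and need not know whose action it is. Our main findings are as follows.

(1) Consensus arises on every recurrent class of $p$. For uniform sampling on a connected graph of bounded degree, recurrence is also necessary. On the lattice $\mathbf Z^d$, anonymous observation therefore guarantees consensus exactly when $d\le2$, whereas observation with identities guarantees it for every $d$.

(2) The speed of consensus is governed by the return time of the chain $p$. We measure disagreement by the cumulative loss that a player would expect from copying the actions she sees. When the graph of $p$ is finitely colorable, we determine its worst-case value within a factor of 20 over any horizon $N\ge1/(1-\delta)$, and exactly for myopic players. This gives a sharp rate already in the setting of RSV: the total loss along a link that lies on a cycle of length $L$ is at most $L\Delta/(1-\delta)$.

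(3) Agreement between non-neighbors is not generic in payoffs. In a four-player example, with signals that depend on past actions, it fails on an open set of utility functions for every discount factor.

The positive results rest on the imitation principle. A player can copy an anonymous neighbor, so her expected limit payoff is at least the average of her neighbors' expected limit payoffs. These payoffs thus form a bounded superharmonic function. The negative results in (1) and (2) come from a converse, in which suitable superharmonic functions are realized as equilibrium payoffs.

Section 2 contains the model and the results, and Section 3 relates them to earlier work. The examples of Section 4 establish the negative results. Section 5 proves the positive ones.

## 2. Model and main results

### 2.1. Setup

The set $I$ of players is finite or countable. A parameter $\omega$ is drawn from a probability space $(\Omega,\mathcal A,\mathbf P)$. At each stage $n\ge1$, player $i$ receives a private signal, chooses an action $a^i_n\in A$, and earns $u(\omega,a^i_n)$. Payoffs are discounted by a common factor $\delta\in[0,1)$. We assume the following.

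- The set $A$ is compact metric.
- The function $u$ is jointly measurable and continuous in the action, and $\mathbf E[\max_a|u(\omega,a)|]<\infty$.
- The signal profile is drawn by an arbitrary transition probability from $\omega$ and all past signals and actions.

The *value of full information* is
$$\Delta:=\mathbf E\big[\max_a u(\omega,a)\big]-\max_a\mathbf E[u(\omega,a)].$$

### 2.2. Information and strategies

Players use behavior strategies. As in RSV, an *equilibrium* is a Nash equilibrium if $\delta>0$. If $\delta=0$, it is a profile in which every action played is almost surely myopically optimal.

Fix a profile. Let $\mathcal H^i_n$ be the information of player $i$ when she acts at stage $n$, and let $\mathcal H^i_\infty$ be the $\sigma$-algebra that these generate. Let $\mathcal F_n$ be generated by $\omega$ and all signals and actions of stages $1,\dots,n$. For $n\le\infty$ put
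$$v^i_n:=\mathbf E[u(\omega,\cdot)\mid\mathcal H^i_n],\qquad g^i_n(a):=\max_b v^i_n(b)-v^i_n(a).$$
The conditional expectation is taken in the Banach space $C(A)$. We call $g^i_n(a)$ the *regret* of action $a$ in the eyes of player $i$. Functions on $A$ are extended to probability measures by integration, and $[a]$ is the point mass at $a$.

Let $BR^i:=\{a:g^i_\infty(a)=0\}$, and let $A^i_*$ be the set of limit points of $(a^i_n)$. Finally, put
$$U^i_n:=\mathbf E[\max_a v^i_n(a)],\qquad W^i_n:=\mathbf E[u(\omega,a^i_n)].$$
Thus $W^i_n\le U^i_n$. We will see that in equilibrium $W^i_n\to U^i_\infty$, so that $U^i_\infty$ is the expected limit payoff.

### 2.3. Main results

Let $p$ be a stochastic matrix on $I$, and write $pf(i)=\sum_jp(i,j)f(j)$. The Markov chain with matrix $p$ is denoted by $(X_t)$, and $\mathsf P_i,\mathsf E_i$ refer to the chain started at $i$. Let $\tau_i:=\inf\{t\ge1:X_t=i\}$.

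We use two notions of observation. The first concerns only what is known at the end of the game.

**Definition 2.1.** The players *observe the mixtures* $p$ if, whenever $p(i,j)>0$, there is an $\mathcal H^j_\infty$-measurable random probability measure $\mu^{ij}$ carried by $A^j_*$, and for each $i$ the measure $\nu^i:=\sum_jp(i,j)\mu^{ij}$ is $\mathcal H^i_\infty$-measurable.

Player $i$ has to know the mixture, but none of its components. The second notion applies stage by stage.

**Definition 2.2.** The players *sample according to* $p$ if, for all $i$ and $n$, there is an $\mathcal H^i_{n+1}$-measurable random probability measure $\beta^i_n$ on $A$ such that
$$\mathbf E[\beta^i_n\mid\mathcal F_n]=\sum_jp(i,j)\,[a^j_n].$$

This holds if, after each stage, player $i$ sees the action of one player drawn afresh from $p(i,\cdot)$, even without the name of that player. We call this an *anonymous draw*. It also holds if she sees several draws, or the $p(i,\cdot)$-weighted shares of the actions. Any further signals are allowed.

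**Theorem 2.3.** *Consider an equilibrium in which the players observe the mixtures $p$ or sample according to $p$. Let $C$ be a recurrent class of $p$.*

**P1.** *$U^i_\infty=U^j_\infty$ for all $i,j\in C$.*

**P2.** *Let $i\in C$ and $p(i,j)>0$. If the mixtures are observed, then $\operatorname{supp}\mu^{ij}\subseteq BR^i$ a.s. Under sampling, $\mathbf E[g^i_\infty(a^j_n)]\to0$, and if $C$ is positive recurrent then $A^j_*\subseteq BR^i$ a.s.*

*In particular, if $BR^i$ is a.s. a singleton for every $i\in C$, then the actions of all players in $C$ converge a.s. to one common limit.*

So a player comes to approve of each neighbor separately, although she may never be able to tell her neighbors apart.

Under sampling, the *cumulative regret* of player $i$ is
$$R^i_N:=\sum_{n=1}^N r^i_n,\qquad r^i_n:=\mathbf E[g^i_{n+1}(\beta^i_n)]=U^i_{n+1}-pW_n(i)\ \ge0. \tag{1}$$
The last equality is justified in Section 5.1.

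**Theorem 2.4.** *In every equilibrium in which the players sample according to $p$, the following hold for every $i$ and $N$.*

(a) *If $\mathsf E_i[\tau_i]<\infty$, then $R^i_N\le\Delta\,\mathsf E_i[\tau_i]/(1-\delta)$.*

(b) *If $N\ge1/(1-\delta)$, then $R^i_N\le2\Delta\,\mathsf E_i[\min\{\tau_i/(1-\delta),N\}]$.*

(c) *If $\delta=0$, then $R^i_N\le\Delta\,\mathsf E_i[\min\{\tau_i,N\}]$.*

The intuition is that good advice from player $i$ needs $\tau_i$ steps to come back to her, and strategic players can hold it up for about $1/(1-\delta)$ stages per step.

Both theorems are tight. Call $p$ *finitely colorable* if $I$ has a coloring with finitely many colors in which $i$ and $j$ differ whenever $p(i,j)>0$. This covers all finite networks and all networks of bounded degree, provided that nobody samples herself.

**Theorem 2.5.** (a) *Let $p$ be finitely colorable, and fix $i$, $\delta$ and $N\ge1/(1-\delta)$. There is a game with finitely many actions, $\Delta>0$, and one anonymous draw from $p$ per player and stage, that has an equilibrium with*
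$$R^i_N\ge\tfrac1{10}\,\Delta\,\mathsf E_i[\min\{\tau_i/(1-\delta),N\}].$$
*If $\delta=0$, the factor $1/10$ can be replaced by any number smaller than $1$.*

(b) *Let $p$ be the simple random walk on a connected undirected graph of bounded degree, and assume that it is transient. There is a game with finitely many actions, in which every player sees the shares of her neighbors' actions, and a profile that is an equilibrium for every $\delta$, with the following properties. Each player repeats her unique optimal action forever, any two neighbors play differently with positive probability, and $U^i_\infty$ is not constant in $i$.*

(c) *In* (b), *two parameters and two actions suffice if the closed neighborhoods of distinct vertices share at most two vertices, as in $\mathbf Z^d$ and in trees.*

Our last result concerns neighbors of neighbors.

**Proposition 2.6.** *Let $\Omega=A=\{0,1\}$, and place four players on a directed cycle, each seeing the actions of the next. There are a prior, an action-dependent signalling function, and a non-empty open set of utility functions with the following property. For every $u$ in this set and every $\delta$, there is a pure equilibrium in which $\mathbf P(A^3_*\not\subseteq BR^1)>0$. If $\delta=0$, this holds in every equilibrium, for Lebesgue-almost every $u$ in the set.*

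## 3. Applications and related literature

### 3.1. Social networks

RSV say that $i$ observes $j$ if some non-empty compact random set $B^{ij}_*\subseteq A^j_*$ is measurable for both $\mathcal H^i_\infty$ and $\mathcal H^j_\infty$. Their Theorem 2.3 gives, on a finite strongly connected graph, equal expected limit payoffs and $B^{ij}_*\subseteq BR^i$.[^1] Mossel, Sly and Tamuz (2015) note that it extends to countable graphs.

Both statements follow from Theorem 2.3. Take a simple cycle through a given link. Let $p$ follow this cycle, and put $p(k,k)=1$ off it. For each link $(i,j)$ of the cycle, choose a sequence $(b_m)$ of $\sigma(B^{ij}_*)$-measurable selections that is dense in $B^{ij}_*$ (Castaing and Valadier, 1977). Then $\mu^{ij}=\sum_m2^{-m}[b_m]$ satisfies Definition 2.1 and has support $B^{ij}_*$. Off the cycle, each player observes herself.

Suppose now that neighbors' actions are seen at every stage. If the link from $i$ to $j$ lies on a cycle of length $L$, the same matrix and Theorem 2.4(a) give
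$$\sum_{n\ge1}\mathbf E[g^i_{n+1}(a^j_n)]\le\frac{L\Delta}{1-\delta}. \tag{2}$$
By Theorem 2.5(a), this is optimal on the directed cycle up to a factor of 10. Since signals may include realized payoffs, (2) also applies to bandit problems played on a network.

The closest quantitative results are two. Rosenberg, Solan and Vieille (2010) bound the total cost of a single player's experimentation, and their argument gives our Lemma 5.1. Huang, Strack and Tamuz (2024) use an imitation principle for forward-looking players to compare exponential learning rates, with finitely many parameters and a stream of conditionally independent signals. Theorem 2.4 concerns disagreement rather than learning, and it assumes nothing about the informativeness of signals.

Mueller-Frank (2013), like RSV, shows that indifference between neighbors need not be global. With two parameters and conditionally i.i.d. signals, stronger agreement results hold under non-atomic beliefs (Mossel, Sly and Tamuz, 2015) or complete observation (Mossel, Mueller-Frank, Sly and Tamuz, 2020). Proposition 2.6 shows that generic payoffs alone do not suffice.

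[^1]: The printed statement has $A^j_*$ in place of $B^{ij}_*$, while the proof concerns $B^{ij}_*$. The two can be taken equal when actions are always seen. Otherwise the printed form can fail. Take two equally likely parameters, an action $T$ that always pays 1, and two actions that each pay 1 under one parameter and 0 under the other. An informed player plays $T$ at odd stages and her other optimal action at even stages. An uninformed player always plays $T$. Each sees the other's actions of odd stages only.

### 3.2. Word of mouth

Banerjee and Fudenberg (2004) compare a player's payoff with the average payoff in her sample, in a continuum of players who each decide once. We apply this comparison to long-lived players on a network. RSV also allow random samples, but their definition requires the observer to know whose action she has seen.

Let players sample uniformly and anonymously on a connected undirected graph of bounded degree. By Theorems 2.3 and 2.5(b), **P1** holds in all equilibria of all games if and only if the simple random walk is recurrent.

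Theorems 2.4 and 2.5(a) also give rates. The tail $\mathsf P_i(\tau_i>t)$ is of order $t^{-1/2}$ on $\mathbf Z$, of order $1/\log t$ on $\mathbf Z^2$, and bounded away from zero in higher dimensions (Dvoretzky and Erdős, 1951; Spitzer, 1976). For $N\ge1/(1-\delta)$, the worst case of $R^i_N/\Delta$ therefore has the following order.

| Network | Worst case of $R^i_N/\Delta$ |
|---|---|
| Finite graph with $e\ge1$ edges, as $N\to\infty$ | $e/((1-\delta)\deg i)$ |
| $\mathbf Z$ | $\sqrt{N/(1-\delta)}$ |
| $\mathbf Z^2$ | $N/\log(1+(1-\delta)N)$ |
| $\mathbf Z^d$, $d\ge3$ | $N$ |

When identities are visible, (2) applies with $L=2$ on each of these graphs. On a finite regular graph, anonymity thus multiplies the worst-case regret by a factor of the order of the population size.

### 3.3. Getting to agreement

Let $A=[0,1]$ and $u(\omega,a)=-(1_E(\omega)-a)^2$ for some event $E$. The unique optimal action is the posterior probability of $E$. By Theorem 2.3, anonymous sampling of announcements leads to a common limit posterior on every recurrent class, even if players announce strategically. McKelvey and Page (1986) and Nielsen et al. (1990) obtain agreement from a *public* aggregate in a finite population. Here every player has her own local sample.

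Aaronson (2005) bounds the time that truthful players need to agree approximately, by a telescoping argument related to the one in Section 5.2. Sugiura (2026) characterizes the finite networks that ensure consensus for all decision rules satisfying the sure-thing principle, when senders are identified.

## 4. Examples

Sections 4.1–4.3 prove Theorem 2.5, and Section 4.4 proves Proposition 2.6. The examples use signals that are correlated given the payoffs. We make no claim of tightness for conditionally independent signals.

Two of the examples use the following device. Take a finite set of *names*, some of which are *good*, and an action set $A$ of the same size. The parameter is $\omega=(\pi,\xi)$. Here $\pi$ is a uniformly random bijection from names to actions, and $\xi$ is an independent uniform variable on $[0,1]$. An action pays 1 if its name is good, and 0 otherwise. By symmetry:

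($*$) Let a list of distinct names, of fixed length, be determined by variables that are independent of $\pi$. Its image under $\pi$ is uniform among lists of distinct actions, and independent of these variables. Given the image and these variables, the name of any other action is uniform among the remaining names.

We can add *blank* names, which are not good, to make unlisted actions as unattractive as we wish.

### 4.1. Transient networks

We prove Theorem 2.5(b). Let $D$ bound the degrees, and let $N[j]$ be the closed neighborhood of $j$. Choose a coloring $\chi:I\to\{1,\dots,K\}$ that is injective on every $N[j]$.

Let $h_l(j)$ be the probability that the walk from $j$ visits $l$ at some time $t\ge0$. Then $h_l=ph_l$ off $l$, and $h_l(l)>ph_l(l)$ by transience. Take positive weights $\alpha_l$ with sum 1, and set $w:=(1+\sum_l\alpha_lh_l)/2$. Then
$$\tfrac12<pw(j)<w(j)\le1\qquad\text{for all }j. \tag{3}$$
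In particular, $w$ is not constant.

The names are the pairs $(c,s)\in\{1,\dots,K\}\times\{0,1\}$, good if $s=1$, together with enough blanks that $K/(|A|-D-1)\le1/2$. Put
$$z^j:=\pi\big(\chi(j),1_{\{\xi<w(j)\}}\big).$$
At stage 1, player $j$ is told $z^j$ and the unordered set $Z^j$ of her neighbors' $z^l$. Later she sees only the shares of her neighbors' actions. Her strategy is to play $z^j$ at all stages.

Whatever she does, she learns nothing after stage 1. By ($*$), her information is independent of $\xi$, and each element of $Z^j$ is equally likely to belong to each neighbor, independently of $\xi$. She therefore expects $w(j)$ from $z^j$, $pw(j)$ from each element of $Z^j$, and at most $1/2$ from any other action.

By (3), $z^j$ is her unique optimal action, so the profile is an equilibrium for every $\delta$. Neighbors always play differently, and $U^j_\infty=w(j)$. $\square$

### 4.2. Two parameters and two actions

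We prove Theorem 2.5(c), keeping $w,\chi,K$ and $D$. Let $\omega$ be uniform on $\{-1,1\}$, let $A=\{-1,1\}$, and let $u(\omega,a)=\omega a$.

Draw $x\in\{-1,1\}^I$ independently of $\omega$, from a law $Q$ defined below. Let $k_j$ be the number of neighbors $l$ of $j$ with $x_l\ne x_j$. Player $j$ is told $z^j:=\omega x_j$ and $k_j$, and she plays $z^j$ forever. The shares of her neighbors' actions tell her nothing more.

Since $z^j$ is independent of $x$, she expects $\mathbf E[x_j\mid k_j]$ from $z^j$, and the opposite from $-z^j$. It is thus enough to find $Q$ such that
$$\mathbf E_Q[x_j1_{\{k_j=k\}}]>0\qquad\text{for all }j\text{ and }0\le k\le d_j:=\deg j, \tag{4}$$
and such that $\mathbf E_Q[x_j]$ is not constant. Indeed, (4) with $k=d_j$ also shows that neighbors differ with positive probability.

Let $Q_0$ have independent coordinates with means $w(j)$, and put $\Gamma^0_j(k):=\mathbf E_{Q_0}[x_j1_{\{k_j=k\}}]$. Since $k_j=\sum_{l\sim j}(1-x_jx_l)/2$,
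$$\sum_k\Gamma^0_j(k)=w(j),\qquad\sum_kk\,\Gamma^0_j(k)=\frac{d_j}2\big(w(j)-pw(j)\big)\in\big(0,d_jw(j)\big).$$
Hence there is a strictly positive vector $\Gamma_j$ on $\{0,\dots,d_j\}$ with the same sum and first moment. Define
$$\psi_j(k):=\frac{\Gamma_j(k)-\Gamma^0_j(k)}{2^{-d_j}\binom{d_j}k},\qquad F_j(x):=x_j\psi_j(k_j),\qquad\lambda:=2^{-D-1}.$$

Under the uniform law, $x_j$ and the products $x_jx_l$, $l\sim j$, are independent uniform signs. The variable $\psi_j(k_j)$ is orthogonal to $1$ and to $k_j$. By symmetry it is orthogonal to each $x_jx_l$, so it is a linear combination of products of at least two of them. It follows that $F_j$ is a linear combination of monomials in at least three coordinates of $N[j]$. Also $|\lambda F_j|\le1$. Thus $1+\lambda F_j$ is a probability density on $\{-1,1\}^{N[j]}$, under which any one or two coordinates are uniformly distributed.

For a color $c$, the blocks $N[j]$ with $\chi(j)=c$ are disjoint. Let $Q_c$ make these blocks independent with densities $1+\lambda F_j$, and make all other coordinates independent and uniform. If $\chi(j)=c$, then
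$$\mathbf E_{Q_c}[x_j1_{\{k_j=k\}}]=\lambda\big(\Gamma_j(k)-\Gamma^0_j(k)\big).$$
If $\chi(j)\ne c$, then $N[j]$ meets each block in at most two vertices. So $x$ is uniform on $N[j]$, and this expectation is zero.

Take $Q:=(\lambda Q_0+\sum_{c=1}^KQ_c)/(\lambda+K)$. The expectation in (4) equals $\lambda\Gamma_j(k)/(\lambda+K)>0$, and $\mathbf E_Q[x_j]=\lambda w(j)/(\lambda+K)$. $\square$

### 4.3. Slow consensus

We first show how to realize a prescribed evolution of payoffs. Deviations are deterred by cutting off information, an idea taken from the one-player examples of Rosenberg, Solan and Vieille (2010).

**Lemma 4.1.** *Let $p$ be finitely colorable. Let $w_1\le\dots\le w_N$ be functions from $I$ to $[0,1]$ with $\inf w_1>0$. Put $w_0=0$, and $w_n=1$ for $n>N$. Assume that for $1\le n\le N$, pointwise on $I$,*
$$(1-\delta)\sum_{t\ge0}\delta^tw_{n+t}\ \ge\ (1-\delta)\max\{w_n,pw_{n-1}\}+\delta\max\{w_n,pw_n\}. \tag{5}$$
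*Then there is a game with finitely many actions, $0<\Delta\le1$, and one anonymous draw from $p$ per player and stage, that has an equilibrium with $W^j_n=w_n(j)$ for all $j$ and $n$.*

**Proof.** Let $\chi$ be a coloring for $p$ with $K$ colors. The names are the triples $(n,c,s)$ with $1\le n\le N$, $c$ a color, and $s\in\{0,1\}$. A triple is good if $s=1$. Add enough blanks that $NK/(|A|-2N)\le\inf w_1$.

Besides the draws, the signals and strategies are as follows.

- At stage $n\le N$, player $j$ is recommended $\pi(n,\chi(j),1_{\{\xi<w_n(j)\}})$, and she plays it.
- At stage $N+1$ the bijection $\pi$ is announced. From then on, everybody plays an action that pays 1.
- If some player disobeys at a stage $n\le N$, this fact is announced at stage $n+1$. No further recommendation is made, $\pi$ is never announced, and everybody plays a fixed action $a_0$ forever.

Clearly $W^j_n=w_n(j)$. Consider player $j$, and let $J_m$ be the player she draws after stage $m$. Up to and including the stage of her first disobedience, her recommendations and the actions she draws have pairwise distinct names. Indeed, names from different stages differ, and $\chi(J_m)\ne\chi(j)$. By ($*$), what she sees is independent of $\xi$ and of the $J_m$.

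She therefore expects $w_m(j)$ from her stage-$m$ recommendation, and $pw_m(j)$ from the action drawn after stage $m$. She expects at most $\inf w_1$ from any action not among these.

At stage $n\le N$, obeying forever gives her the left-hand side of (5). If she disobeys, she expects at most $\max\{w_n,pw_{n-1}\}(j)$ at stage $n$. She then sees one more informative draw, and only $a_0$ afterwards. So she expects at most $\max\{w_n,pw_n\}(j)$ at each later stage. By (5) she does not gain, and for $\delta=0$ her recommendation is myopically optimal. After stage $N$ she earns the highest possible payoff. $\square$

**Proof of Theorem 2.5(a).** By (1) and $U\ge W$, the equilibrium of Lemma 4.1 satisfies
$$R^i_N\ge\sum_{n=1}^N\big(w_{n+1}(i)-pw_n(i)\big). \tag{6}$$
Let $T:=\inf\{t\ge0:X_t=i\}$, and put
$$m:=(1-\delta)N,\qquad\varphi(j):=\mathsf E_j[(1-T/m)^+].$$
The Markov property gives
$$p\varphi\le\varphi+\frac1m,\qquad\varphi(i)-p\varphi(i)=\mathsf E_i\Big[\min\Big\{\frac{\tau_i-1}m,1\Big\}\Big].$$
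Take $\eta:=2/(5N)$ and $w_n:=\varphi/5+\eta n$ for $1\le n\le N$.

We check (5). Its left-hand side equals $w_n+\sum_{t\ge1}\delta^t(w_{n+t}-w_{n+t-1})$. The increments equal $\eta$ up to stage $N$, and the last one is $1-w_N\ge2/5\ge\eta/(1-\delta)$. So the left-hand side is at least $w_n+\eta\delta/(1-\delta)$.

Put $\gamma:=1/(5m)=\eta/(2(1-\delta))$. Then $pw_n\le w_n+\gamma$ and $pw_{n-1}\le w_n+\gamma-\eta$. So the right-hand side of (5) exceeds $w_n$ by at most
$$(1-\delta)(\gamma-\eta)^++\delta\gamma=\eta\big(\delta-\tfrac12\big)^++\frac{\eta\delta}{2(1-\delta)}\le\frac{\eta\delta}{1-\delta}.$$

Hence Lemma 4.1 applies. By (6) and $w_{n+1}\ge w_n$,
$$R^i_N\ge\frac N5\big(\varphi(i)-p\varphi(i)\big)=\frac15\,\mathsf E_i\Big[\min\Big\{\frac{\tau_i-1}{1-\delta},N\Big\}\Big].$$
Colorability forces $\tau_i\ge2$, so $\tau_i-1\ge\tau_i/2$. Since $\Delta\le1$, the first claim follows.

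For $\delta=0$, fix $\varepsilon\in(0,1)$ and take instead $w_n(j):=\varepsilon+(1-\varepsilon)\mathsf P_j(T\le n-2)$ for $1\le n\le N$. For $1\le n<N$ we have $w_{n+1}=pw_n$ off $i$, and $w_{n+1}(i)=1$. So (5) holds. The $n$-th term of (6) is $(1-\varepsilon)\mathsf P_i(\tau_i>n-1)$, and these terms add up to $(1-\varepsilon)\mathsf E_i[\min\{\tau_i,N\}]$. $\square$

### 4.4. Neighbors of neighbors in generic games

We prove Proposition 2.6. Let $\mathbf P(\omega=1)=1/4$. Consider the utility functions for which action $\omega$ is strictly best under parameter $\omega$, and the indifference belief $\theta$ lies in $(1/4,1/2)$. They form an open set. Player $i$ sees the actions of player $i+1$ modulo 4, and player 1 receives no other signal.

The signalling function does not depend on $u$. It uses the actions of players 3 and 4 to run a binary search for $\theta$. Start from $\ell_1=1/4$, and put
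$$\varepsilon_k:=2^{-k-2},\qquad y_k:=\ell_k+\varepsilon_k,\qquad\kappa_k:=\frac{\ell_k(1-y_k)}{y_k(1-\ell_k)}.$$
As long as the search has not stopped, round $k$ proceeds as follows.

*Stage $2k-1$.* Players 3 and 4 are told the outcome of a test. If $\omega=1$, the test is passed. If $\omega=0$, it is passed with probability $\kappa_k$. A pass moves the belief $\ell_k$ to $y_k$, and a failure reveals that $\omega=0$.

*Stage $2k$.* Player 2 is told that outcome. The search stops if the test was failed, or if players 3 and 4 played differently at stage $2k-1$. Otherwise there are two cases.

- If both played 0, then $\ell_{k+1}:=y_k$.
- If both played 1, then $\ell_{k+1}:=\ell_k$, and players 2, 3 and 4 are told the outcome of a second test. It is passed surely if $\omega=0$, and with probability $\kappa_k$ if $\omega=1$. A pass moves the belief $y_k$ back to $\ell_k$. A failure reveals that $\omega=1$ and stops the search.

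Players 2, 3 and 4 play 1 exactly when the belief computed from the test outcomes they have been told exceeds $\theta$. Player 1 plays 1 exactly when she has seen player 2 play 1.

By induction, $\ell_k\le\theta<\ell_k+2\varepsilon_k$ on the path of play. So player 2 plays 0 unless $\omega=1$ has been revealed. The actions seen by players 2, 3 and 4 add nothing to the outcomes they know. As long as player 2 has played only 0, the belief of player 1 is at most $1/4$. All actions are therefore myopically optimal.

No deviation brings additional information. A deviation by player 1 or 2 changes neither the tests nor the actions that the deviator sees. A deviation by player 3 or 4 either leaves the tests unchanged or stops them, and these two players are told every outcome in any case. So the profile is an equilibrium for every $\delta$. If $\delta=0$ and $\theta$ is not dyadic, no tie occurs at any finite stage, and by induction every equilibrium induces this play.

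Since $\kappa_k\ge(1-4\varepsilon_k)(1-2\varepsilon_k)>0$ and $\sum_k\varepsilon_k<\infty$, the search continues forever with positive probability. On this event, $y_k>\theta$ infinitely often. Otherwise $\ell_k+2\varepsilon_k$ would eventually be a constant larger than $\theta$, to which $\ell_k\le\theta$ would converge. Hence player 3 plays 1 infinitely often. But player 2 always plays 0, so the limit belief of player 1 is at most $1/4$, and $1\notin BR^1$. $\square$

RSV (Section 4) argue informally that myopic players generically converge to the same action. That argument excludes ties at finite stages, whereas here the beliefs of players 2, 3 and 4 converge to a tie.

## 5. Proofs

### 5.1. Preliminaries

The martingale convergence theorem for conditional expectations in a separable Banach space (Neveu, 1975, Chapter V) gives
$$\|v^i_n-v^i_\infty\|_\infty\to0\quad\text{a.s. and in }L^1. \tag{7}$$
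The same then holds for $g^i_n$, and $U^i_n\to U^i_\infty$. By Jensen's inequality, $U^i_n$ is non-decreasing in $n$ and lies in $[u_0,u_0+\Delta]$, where $u_0:=\max_a\mathbf E[u(\omega,a)]$.

If $\nu$ is an $\mathcal H^i_n$-measurable random probability measure, with $n\le\infty$, then
$$\mathbf E[g^i_n(\nu)]=U^i_n-\mathbf E[u(\omega,\nu)]. \tag{8}$$
Indeed, $\mathbf E[u(\omega,\nu)]=\mathbf E[v^i_n(\nu)]$ is immediate when $\omega\mapsto u(\omega,\cdot)$ takes finitely many values, and it follows in general by $L^1$ approximation.

In the same way, the identity in Definition 2.2 extends to integrable $\mathcal F_n$-measurable integrands in $C(A)$. Thus $\mathbf E[u(\omega,\beta^i_n)]=pW_n(i)$, which together with (8) proves (1). Applying (8) to the mixed action of player $i$ gives
$$e^i_n:=U^i_n-W^i_n=\mathbf E[g^i_n(a^i_n)]\ge0.$$

The next lemma is Theorem 2.1 of Rosenberg, Solan and Vieille (2010), with $\Delta$ in place of the expected range of payoffs, combined with Proposition 2.1 of RSV. We include their argument for completeness.

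**Lemma 5.1.** *In equilibrium, $\sum_ne^i_n\le\delta\Delta/(1-\delta)$. Consequently $W^i_n\to U^i_\infty$, and $A^i_*\subseteq BR^i$ a.s.*

**Proof.** If $\delta=0$, then $e^i_n=0$. Otherwise let $Y_n:=(1-\delta)\sum_{t\ge0}\delta^tW^i_{n+t}$. Player $i$ can follow her strategy before stage $n$, and then repeat a measurably chosen maximizer of $v^i_n$ forever. This yields $U^i_n$ at every stage from $n$ on, whatever the others do. Hence $u_0\le U^i_n\le Y_n\le u_0+\Delta$. Since $Y_n=(1-\delta)W^i_n+\delta Y_{n+1}$,
$$e^i_n\le Y_n-W^i_n=\frac\delta{1-\delta}(Y_{n+1}-Y_n).$$
Summing over $n$ gives the bound. It follows that $e^i_n\to0$ and $g^i_n(a^i_n)\to0$ a.s. By (7) and continuity, $g^i_\infty$ vanishes on $A^i_*$. $\square$

### 5.2. Proof of Theorem 2.4

Fix $N$, and let $f(j):=\sum_{n=1}^NU^j_n$. The oscillation of $f$ is at most $N\Delta$. Summing (1) gives
$$R^j_N=f(j)-pf(j)+c(j),\qquad c(j):=U^j_{N+1}-U^j_1+\sum_kp(j,k)\sum_{n=1}^Ne^k_n.$$
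By Lemma 5.1, $c(j)\le\Delta+\delta\Delta/(1-\delta)=\Delta/(1-\delta)$.

Start the chain at $i$, fix an integer $m\ge1$, and let $S:=\min\{\tau_i,m\}$. By optional stopping, and because $R^j_N\ge0$ for all $j$,
$$f(i)-\mathsf E_i[f(X_S)]=\mathsf E_i\Big[\sum_{t<S}(f-pf)(X_t)\Big]\ge R^i_N-\frac\Delta{1-\delta}\,\mathsf E_i[S].$$
On $\{\tau_i\le m\}$ we have $X_S=i$. So the left-hand side is at most $N\Delta\,\mathsf P_i(\tau_i>m)$, and
$$R^i_N\le\Delta\,\mathsf E_i\Big[\frac{\min\{\tau_i,m\}}{1-\delta}+N1_{\{\tau_i>m\}}\Big]. \tag{9}$$

Letting $m\to\infty$ proves (a).

For (b), take $m=\lfloor(1-\delta)N\rfloor\ge1$. If $\tau_i\le m$, the integrand in (9) equals $\tau_i/(1-\delta)\le N$. If $\tau_i>m$, then $\tau_i/(1-\delta)>N$, and the integrand is at most $2N$. In both cases it is at most $2\min\{\tau_i/(1-\delta),N\}$.

For (c), subtract $u_0$ from $u$, so that $0\le U^j_n\le\Delta$. Since $W=U$, equation (1) reads $U_{n+1}=pU_n+r_n$. Iterate this along the chain from $i$ until time $\min\{\tau_i,n\}$, and drop non-negative terms:
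$$U^i_{n+1}\ge r^i_n+\sum_{s=1}^n\mathsf P_i(\tau_i=s)\,U^i_{n+1-s}.$$
Summing over $n\le N$ yields
$$R^i_N\le\sum_{k=2}^{N+1}U^i_k\,\mathsf P_i(\tau_i>N+1-k)\le\Delta\sum_{t=0}^{N-1}\mathsf P_i(\tau_i>t)=\Delta\,\mathsf E_i[\min\{\tau_i,N\}].\qquad\square$$

### 5.3. Proof of Theorem 2.3

We use the classical fact that a bounded function $f$ with $f\ge pf$ is constant on a recurrent class. Indeed, $f(X_t)$ is a bounded supermartingale, so it converges, while the chain visits every state of the class infinitely often.

*Mixtures.* By Lemma 5.1 and (8), $\mathbf E[u(\omega,\mu^{ij})]=U^j_\infty$. Applying (8) to $\nu^i$ gives
$$U^i_\infty-pU_\infty(i)=\mathbf E[g^i_\infty(\nu^i)]=\sum_jp(i,j)\,\mathbf E[g^i_\infty(\mu^{ij})]\ge0.$$
So $U_\infty$ is constant on $C$, which is **P1**. Since $C$ is closed, every term of the sum vanishes when $i\in C$. The function $g^i_\infty$ is continuous and non-negative, so it vanishes a.s. on the support of $\mu^{ij}$ whenever $p(i,j)>0$.

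*Sampling.* By (1), Lemma 5.1 and dominated convergence, $r^i_n\to U^i_\infty-pU_\infty(i)$. This limit is non-negative, so **P1** holds, and $r^i_n\to0$ for $i\in C$.

Let $i\in C$ and $p(i,j)>0$. Since $g^i_n$ is $\mathcal F_n$-measurable,
$$p(i,j)\,\mathbf E[g^i_n(a^j_n)]\le\mathbf E[g^i_n(\beta^i_n)]\le r^i_n+\mathbf E\|g^i_n-g^i_{n+1}\|_\infty.$$
By (7), it follows that $\mathbf E[g^i_\infty(a^j_n)]\to0$.

Assume now that $C$ is positive recurrent. By Theorem 2.4(a), $\sum_ng^i_{n+1}(\beta^i_n)<\infty$ a.s. Fix $\varepsilon>0$, and put
$$Z_n:=\int\min\{1,(g^i_n-\varepsilon)^+\}\,d\beta^i_n.$$
By (7), almost surely $(g^i_n-\varepsilon)^+\le g^i_{n+1}$ for all large $n$. Hence $\sum_nZ_n<\infty$ a.s.

The variable $Z_n$ lies in $[0,1]$ and is $\mathcal F_{n+1}$-measurable. For such variables, $\sum_nZ_n$ and $\sum_n\mathbf E[Z_n\mid\mathcal F_n]$ a.s. converge or diverge together, by Lévy's conditional Borel–Cantelli lemma (Neveu, 1975, Chapter VII). Since
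$$\mathbf E[Z_n\mid\mathcal F_n]\ge p(i,j)\min\{1,(g^i_n(a^j_n)-\varepsilon)^+\},$$
we get $\limsup_ng^i_n(a^j_n)\le\varepsilon$ a.s. As $\varepsilon$ is arbitrary, (7) yields $A^j_*\subseteq BR^i$ a.s.

*No ties.* Suppose that $BR^j=\{a^j\}$ a.s. for every $j\in C$. By Lemma 5.1 and compactness, $a^j_n\to a^j$ a.s. If $i\in C$ and $p(i,j)>0$, then **P2** gives $g^i_\infty(a^j)=0$ a.s., using Fatou's lemma in the case of sampling. So $a^j=a^i$ a.s., and the claim follows because $C$ is irreducible. $\square$
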